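# Building Blocks for Large Entries: Multi-Stage and 4-Block Mixed-Integer Programs with Fixed Block Size and Data on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed-integer linear programs on a scenario tree with a fixed number of stages, blocks of fixed size, a common recourse matrix, and a fixed number of constraints coupling all scenarios. Suppose that the scenario-dependent data are integer combinations of a fixed number of given rationals, with coefficients of absolute value at most $R$. We show that such programs can be solved in time polynomial in $R$ and the encoding length, with no bound on the entries of the recourse matrix. This includes $N$-fold and 4-block programs with such data. The algorithm rests on a structure theorem: every rational feasible solution can be replaced by an equally good one that is assembled from a constant number of building blocks.

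## Introduction

Two general results make integer programs tractable. Lenstra's algorithm [17] accepts arbitrary numbers but only a fixed number of integer variables. The decomposition of test sets, introduced by Hemmecke [12] and by Hemmecke and Schultz [14], accepts arbitrarily many scenarios but treats the block matrices as fixed. Its set $\mathcal H_\infty$ of building blocks has more than $\Delta$ elements already for the recourse matrix $(\Delta\ 1\ 1)$, see [12, Section 5.1 and Lemma 7.3.8]. That is exponential in the encoding length.

We show that many scenarios and large entries can be handled together when the scenario data lie on a grid. For this we decompose solutions instead of test set vectors.

Let $F$ be a rooted forest with roots on level $1$ and all leaves on level $k$. The leaves are the scenarios. A leaf $\omega$ determines a path $\omega(1),\dots,\omega(k)=\omega$, and we write $y_{[\omega]}=(y_{\omega(1)},\dots,y_{\omega(k)})$. We study the problem

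$$
\begin{aligned}
\text{(P)}\qquad \min\ \ & h^\top x+\sum_{v\in F}c_v^\top y_v\\
\text{s.t.}\ \ & Ax\le a,\\
& T_\omega x+Wy_{[\omega]}\le b_\omega\quad\text{for every leaf }\omega,\\
& Cx+\sum_{v\in F}D_vy_v\le e,\\
& x\in\mathbb X_0,\qquad y_v\in\mathbb X_t\ \text{ for every node } v\text{ on level }t .
\end{aligned}
$$

All data are rational, $F$ is listed explicitly, and each $\mathbb X_t$ has the form $\mathbb Z^p\times\mathbb R^{q}$.

This is a $(k+1)$-stage stochastic mixed-integer program with fixed recourse. The probabilities are absorbed into $c_v$ and $D_v$, and the *coupling rows* $Cx+\sum D_vy_v\le e$ express expectation constraints. For $k=1$ the problem contains $N$-fold and 4-block programs.

**Definition 0.1 (Format, Grid).** Problem (P) has *format* $d$ if $k$, the dimensions of the $\mathbb X_t$, the number of rows of $W$, and the number of coupling rows are at most $d$. The *grid* of rank $r$ and radius $R$ with generators $g_1,\dots,g_r\in\mathbb Q$ is
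$$\{m_1g_1+\dots+m_rg_r:\ m_j\in\mathbb Z,\ |m_j|\le R\}.$$

**Theorem 0.2.** *Fix $d$. Let (P) have format $d$, and let a grid of rank at most $d$ and radius $R$ be given that contains all entries of $T_\omega$, $b_\omega$, $c_v$, and $D_v$. Then one can find an optimal solution, or detect infeasibility or unboundedness, in time polynomial in $R$ and the encoding length of the input.*

The generators and the entries of $W,A,C,a,e,h$ are unrestricted.

For example, let the random data depend affinely on a fixed number of factors, each taking at most $R$ equally spaced values, and let the node probabilities be multiples of $1/R$. Then the hypothesis holds with constant rank and radius $R^2$. The test instances in [12, Section 3.6] are of this kind.

The algorithm follows from our second result.

**Theorem 0.3 (Building Blocks of Solutions).** *For every $d$ there is an integer $\gamma$ with the following property. Let (P) be as in Theorem 0.2, where $R\ge2$ and $F$ has at most $R$ nodes. For every rational feasible solution $(x,y)$ there are a feasible solution $(x,y')$ and a vector $g\in\mathbb Z^\gamma\times\mathbb Q^\gamma$ such that:*

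1. *$\sum c_v^\top y'_v=\sum c_v^\top y_v$ and $\sum D_vy'_v=\sum D_vy_v$.*
2. *Every entry of $y'$ is an integer combination of the entries of $g$ with coefficients of absolute value at most $R^\gamma$. Integer variables use only the first $\gamma$ entries of $g$.*

We call the entries of $g$ the *building blocks* of $y'$. Their number depends neither on the number of scenarios nor on the size of the data.

Finiteness of $\mathcal H_\infty$ for multi-stage integer programs was proved by Aschenbrenner and Hemmecke [1]. It led to parameterized algorithms for multi-stage programs [7], and to algorithms for 4-block programs [13, 15] and two-stage mixed-integer programs [2]. The time bounds in these works depend on the magnitude of the matrix entries.

Cslovjecsek et al. [6], Eisenbrand and Rothvoss [8], and Ligthart [18] admit large entries in the first-stage columns or in the coupling rows, but not in the local blocks. They allow arbitrary right-hand sides, so their results and ours are incomparable.

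The closest earlier work is that of Chen, Chen, and Zhang [4], who asked for algorithms of Lenstra's type for block-structured programs. They gave such algorithms for 4-block programs whose local equality matrix is $(1\cdots1)$ or has a one-dimensional kernel. They also proved NP-hardness for the local matrix $(1\ 1\ \Delta)$ with arbitrary variable bounds, and asked which bounds permit polynomial time for larger kernels. Corollary 5.1 gives a class of data that works for every matrix.

Goemans and Rothvoss [11] handle large entries when there is only a constant number of different blocks, whose multiplicities may be given in binary. They build on a result of Eisenbrand and Shmonin [9]: for identical blocks in fixed dimension, a constant number of distinct vectors suffices. Theorem 0.3 is an analogue of that result for different right-hand sides, different weights, and several stages.

Several ideas below have precedents.

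- A flat direction shared by many right-hand sides is central to parametric integer programming [16, 10].
- The types in Section 3 are modeled on the nested sets of [12, Chapter 4] and [1].
- Dynamic programming over the coefficients of a grid is used by Randolph and Węgrzycki [21].

Section 1 collects facts on grids. Section 2 treats a single level and contains the main argument, and Section 3 extends it to forests. Section 4 gives the algorithm. Section 5 presents special cases and limits of the result.

## 1 Grids and Scales

In Sections 1 to 3 all numbers are rational and $R\ge2$. A number is *small* if its absolute value is at most $R^{O(1)}$. A set of numbers is *structured* if it lies in a grid of constant rank and small radius. A family of vectors is structured if the set of all their entries is.

A statement in this language means that the constants in its conclusion depend only on the constants in its hypotheses. Generators are never restricted. In particular, any constant number of rationals form a structured set.

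**Lemma 1.1.** *Let $S$ and $S'$ be structured.*

1. *The sets $S\cup S'$, $S+S'$, and $S\cdot S'$ are structured. Hence a linear map of constant size, with arbitrary entries, sends structured families to structured families.*
2. *A set of integers that are all within small distance of $S$ is structured, and its generators can be chosen integral.*

**Proof.** For unions and sums, use both lists of generators. For products, use the pairwise products of generators.

For the second claim, let $z$ be an integer with $|z-\sum_{j=1}^r m_jg_j|\le\rho$ and $|m_j|\le R'$. Then $z-\sum m_j\lfloor g_j\rfloor$ is an integer of absolute value at most $\rho+rR'$. So $1,\lfloor g_1\rfloor,\dots,\lfloor g_r\rfloor$ are suitable generators. □

We use Cramer's rule in the following form. Let $f_i$, $i\in I$, be integer vectors of constant dimension with small entries, and let $J\subseteq I$ index a basis of their span. Then

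$$f_i=\sum_{j\in J}\alpha_{ij}f_j, \tag{1}$$

where the $\alpha_{ij}$ are small and have a common small denominator.

**Lemma 1.2 (Few Scales).** *For a structured set $S$ there are a small $\rho\ge1$ and a partition of $S$ into a constant number of parts such that $|s|\le\rho|s'|$ whenever $s,s'$ lie in the same part.*

**Proof.** Let the grid have rank $r$. The coefficient vectors of any $r+1$ elements are linearly dependent. By (1), these elements satisfy a nontrivial integer relation with coefficients of absolute value at most some small $\Theta$. Put $\rho=r\Theta$.

There are no nonzero $s_1,\dots,s_{r+1}\in S$ with $|s_{j+1}|<|s_j|/\rho$ for all $j$. Otherwise the first nonzero term of their relation would exceed the sum of all the others in absolute value.

Let $0$ form a part of its own. Repeatedly take a remaining element of largest absolute value, and remove it together with all elements within a factor $\rho$ of it in absolute value. This stops after at most $r$ rounds. □

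We call these parts the *scales* of $S$. Next we need two ways of rounding that preserve linear equations.

**Lemma 1.3.** *Let $|I|$ be small, and let $\kappa_i$, $i\in I$, be integer vectors of constant dimension with small entries. There is a small $E\ge1$ such that, whenever $\sum t_i\kappa_i=0$, there are integers $\tau_i$ with $\sum\tau_i\kappa_i=0$ and $|\tau_i-t_i|\le E$.*

**Proof.** Apply (1) to the $\kappa_i$. For $i\notin J$, let $\tau_i$ be a multiple of the common denominator that is nearest to $t_i$. For $j\in J$, put $\tau_j=-\sum_{i\notin J}\alpha_{ij}\tau_i$, which is an integer. Since $t_j=-\sum_{i\notin J}\alpha_{ij}t_i$, all errors are small. □

**Lemma 1.4.** *Let $I\ne\emptyset$ have small cardinality, and let $f_i$, $i\in I$, be nonzero integer vectors of constant dimension with small entries. Let $\lambda_i\in[0,1]$, and let $\rho\ge1$ be small. Then there are $\mu\ge0$, a small $H\ge1$, and structured numbers $\lambda'_i$ such that:*

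1. *$\sum\lambda'_if_i=\sum\lambda_if_i$.*
2. *$\lambda'_i\ge(1-1/\rho)\lambda_i+\mu/H$ and $|\lambda'_i-\lambda_i|\le1/\rho$ for all $i$.*
3. *The $f_i$ with $\lambda_i>\mu$ span a proper subspace of $\operatorname{span}\{f_i:i\in I\}$.*

**Proof.** Order $I$ by nonincreasing $\lambda_i$. Let $J$ consist of the indices whose vector is not in the span of the earlier ones, and put $\mu=\min_{j\in J}\lambda_j$. Every $i$ with $\lambda_i>\mu$ precedes the last element of $J$. This gives 3.

For $i\notin J$, only elements of $J$ that precede $i$ occur in (1). Let $\mu_i=\lambda_j$ for the last $j\in J$ preceding $i$. Such a $j$ exists because the first vector is nonzero. Then
$$\lambda_i\le\mu_i,\qquad \mu\le\mu_i,\qquad \mu_i\le\lambda_j\ \text{ whenever }\alpha_{ij}\ne0 .$$

Choose a small $\Theta\ge1$ bounding all $|\alpha_{ij}|$, and put $H=4\rho\Theta|I|$. For $i\notin J$, let $\lambda'_i$ be the least integer multiple of $\mu_i/H$ that is at least $\lambda_i+\mu_i/H$. If $\mu_i=0$, this means $\lambda'_i=0$. Thus
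$$\mu_i/H\le\lambda'_i-\lambda_i\le2\mu_i/H,$$
which gives 2 for $i\notin J$.

For $j\in J$, put
$$\lambda'_j=\lambda_j-\sum_{i\notin J}\alpha_{ij}(\lambda'_i-\lambda_i).$$
Then 1 holds. Moreover $|\lambda'_j-\lambda_j|\le\lambda_j/(2\rho)$ and $\lambda_j/(2\rho)\ge\mu/H$, which gives 2 for $j\in J$.

Each $\lambda'_i$ with $i\notin J$ is a small integer multiple of one of the numbers $\lambda_j/H$, $j\in J$. Since $|J|$ is at most a constant, the whole family is structured. □

## 2 Decomposition of Solutions on a Single Level

In this section we move many mixed-integer points simultaneously into a structured family. We preserve certain weighted sums, and each constraint loses at most a prescribed fraction of its slack. The control of the slack is what will permit an induction over the stages.

We use one classical fact from the geometry of numbers.

**Lemma 2.1 (Mahler).** *For every $p\ge1$ there is a constant $\vartheta_p$ with the following property. Every nonempty rational polytope $Q=-Q\subseteq\mathbb R^p$ either contains a basis of $\mathbb Z^p$, or admits a primitive $\pi\in\mathbb Z^p$ with $|\pi^\top\delta|\le\vartheta_p$ for all $\delta\in Q$.*

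**Proof.** If $Q$ is not full-dimensional, take $\pi$ orthogonal to it. Otherwise let $\ell$ be its last successive minimum. Then $p\ell Q$ contains a lattice basis, and the first minimum of the polar body is at most $(p!)^2/\ell$, see [3, Chapters V and VIII]. The first alternative holds if $p\ell\le1$, and the second holds otherwise. □

**Proposition 2.2.** *Let $B$ be a matrix of constant size with $n$ columns and $\{\delta:B\delta\le0\}=\{0\}$, and let $\mathbb X=\mathbb Z^p\times\mathbb R^{n-p}$. Let $|I|$ and $\rho\ge1$ be small. For $i\in I$, suppose we are given*

- *vectors $b_i$ forming a structured family,*
- *integer vectors $\kappa_i$ of constant dimension with small entries, and*
- *points $y_i\in\mathbb X$ with $s_i:=b_i-By_i\ge0$.*

*Then there is a structured family $y'_i\in\mathbb X$ with*
$$b_i-By'_i\ge(1-1/\rho)s_i\quad(i\in I),\qquad \sum_i\kappa_i(y'_i)^\top=\sum_i\kappa_iy_i^\top .$$

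**Proof.** Write $b_i=Gm_i$, where $G$ has constant size and the $m_i$ are integer vectors with small entries. Put $f_i=(1,\kappa_i\otimes m_i)$.

We use induction on $p$ and, for fixed $p$, on $\dim\operatorname{span}\{f_i:i\in I\}$. The cases $I=\emptyset$ and $n=0$ are trivial. By Lemma 1.1, we may always partition $I$ into a constant number of parts and treat them separately.

*Step 1: Making the polytopes comparable.* For every set $\sigma$ of $n$ rows with $B_\sigma$ invertible, put
$$w_{i\sigma}=B_\sigma^{-1}(b_i)_\sigma,\qquad s_{i\sigma}=b_i-Bw_{i\sigma}.$$
These families are structured. The set $\{w:Bw\le b_i\}$ is a polytope whose vertices are the $w_{i\sigma}$ with $s_{i\sigma}\ge0$. Write $y_i=\sum_\sigma\lambda_{i\sigma}w_{i\sigma}$ as a convex combination of these points.

After a partition into a constant number of parts we may assume the following.

- The set $\mathcal B=\{\sigma:s_{i\sigma}\ge0\}$ does not depend on $i$. Let $\beta=|\mathcal B|$.
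- One $\sigma_0\in\mathcal B$ satisfies $\lambda_{i\sigma_0}\ge1/\beta$ for all $i$.
- For each $\sigma\in\mathcal B$, the scale of each entry of $s_{i\sigma}$ does not depend on $i$.

By Lemma 1.2, there are then vectors $s^\sigma\ge0$ and a small $\rho_1\ge1$ with

$$s^\sigma/\rho_1\le s_{i\sigma}\le\rho_1s^\sigma\qquad(i\in I,\ \sigma\in\mathcal B). \tag{2}$$

*Step 2: A structured fractional solution.* For each $\sigma\in\mathcal B\setminus\{\sigma_0\}$, apply Lemma 1.4 to $(\lambda_{i\sigma})_{i\in I}$, with $2\rho\beta^2$ in place of $\rho$. This gives $\mu_\sigma$ and $\lambda'_{i\sigma}$. Put
$$\mu_{\sigma_0}=1,\qquad \lambda'_{i\sigma_0}=1-\sum_{\sigma\ne\sigma_0}\lambda'_{i\sigma}.$$
Then $|\lambda'_{i\sigma_0}-\lambda_{i\sigma_0}|\le1/(2\rho\beta)$, whereas $\lambda_{i\sigma_0}/\rho\ge1/(\rho\beta)$. Hence there is a small $H$ such that, for all $\sigma\in\mathcal B$ including $\sigma_0$,

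$$\lambda'_{i\sigma}\ge(1-1/\rho)\lambda_{i\sigma}+\mu_\sigma/H,\qquad \sum_i(\lambda'_{i\sigma}-\lambda_{i\sigma})f_i=0. \tag{3}$$

The points $z_i=\sum_\sigma\lambda'_{i\sigma}w_{i\sigma}$ are structured by Lemma 1.1. For fixed $\sigma$, the matrix $\kappa_iw_{i\sigma}^\top$ is a linear function of $f_i$. Therefore (3) gives

$$\sum_i\kappa_iz_i^\top=\sum_i\kappa_iy_i^\top. \tag{4}$$

Put $\bar s=(H\rho_1)^{-1}\sum_\sigma\mu_\sigma s^\sigma$. Since $\sum_\sigma\lambda'_{i\sigma}=1$, relations (2) and (3) give

$$b_i-Bz_i=\sum_\sigma\lambda'_{i\sigma}s_{i\sigma}\ge(1-1/\rho)s_i+\bar s. \tag{5}$$

If $p=0$, take $y'_i=z_i$. Assume from now on that $p\ge1$. Let $E$ be the bound of Lemma 1.3 for the $\kappa_i$, and consider the polytope
$$Q=\{\delta:\ |B\delta|\le\bar s/(pE)\},$$
with absolute values taken entrywise. A hat denotes projection to the $p$ integer coordinates. We apply Lemma 2.1 to $\hat Q$.

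*Step 3: $\hat Q$ contains a lattice basis.* Choose $q_1,\dots,q_p\in Q$ whose projections form a basis of $\mathbb Z^p$. Write
$$\hat y_i=\sum_j\eta_{ij}\hat q_j,\qquad \hat z_i=\sum_j\zeta_{ij}\hat q_j .$$
The $\eta_{ij}$ are integers, and the $\zeta_{ij}$ are structured.

By (4), $\sum_i(\zeta_{ij}-\eta_{ij})\kappa_i=0$ for every $j$. Applying Lemma 1.3 to these differences, we obtain integers $\eta'_{ij}$ with
$$|\eta'_{ij}-\zeta_{ij}|\le E,\qquad \sum_i(\eta'_{ij}-\zeta_{ij})\kappa_i=0.$$

Define
$$y'_i=z_i+\sum_j(\eta'_{ij}-\zeta_{ij})q_j .$$
Its projection is $\sum_j\eta'_{ij}\hat q_j$, so $y'_i\in\mathbb X$. By Lemma 1.1, the $\eta'_{ij}$ are structured, and hence so are the $y'_i$. Equation (4) remains valid for the $y'_i$. Finally $|B(y'_i-z_i)|\le\bar s$, so (5) gives the required slack.

*Step 4: $\hat Q$ is flat in a primitive direction $\pi$.* By linear programming duality there is a vector $\alpha$ with
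$$\alpha^\top B=(\pi^\top,0),\qquad |\alpha|^\top\bar s\le pE\vartheta_p.$$

Call $i$ *special* if $\lambda_{i\sigma}>\mu_\sigma$ for some $\sigma$, which cannot be $\sigma_0$. Partition the special indices by choosing one such $\sigma$ for each. By Lemma 1.4(3), the $f_i$ in each part span a space of smaller dimension. The inner induction settles these parts.

For every other $i$, relation (2) gives
$$0\le s_i=\sum_\sigma\lambda_{i\sigma}s_{i\sigma}\le H\rho_1^2\,\bar s .$$
Thus $|\pi^\top\hat y_i-\alpha^\top b_i|=|\alpha^\top s_i|$ is small. The numbers $\alpha^\top b_i$ are structured, so the integers $\pi^\top\hat y_i$ are structured by Lemma 1.1.

Make a unimodular change of the integer coordinates such that $\pi^\top\hat y$ becomes the first coordinate. Keep this coordinate of each $y_i$ fixed, and move its contribution to the right-hand side. The new right-hand sides are structured, the slacks $s_i$ are unchanged, and the remaining columns still satisfy the hypothesis on $B$.

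There are now $p-1$ integer coordinates, so the outer induction applies. Restoring the first coordinate and undoing the change of coordinates preserves all conclusions. □

## 3 Decomposition of Solutions in Multi-Stage Programs

Proposition 2.2 requires blocks of constant size, whereas a tree may have many nodes. We therefore represent each tree by a subtree of constant size, and let every other node follow the move of its representative.

**Definition 3.1 (Type, Skeleton, Folding).** Consider a rooted tree of constant depth whose leaves lie on the same level and carry labels from a set of constant size. The *type* of a leaf is its label. The type of any other node is the set of types of its children.

A *skeleton* is obtained by selecting the root and then, for each selected node, one child of each type that occurs among its children.

The *folding* $\varphi$ onto the skeleton fixes the root. It sends a node $v$ with parent $u$ to the selected child of $\varphi(u)$ that has the type of $v$.

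This child exists because, inductively, $u$ and $\varphi(u)$ have the same type. The folding preserves levels, types, and the parent relation. Only a constant number of types is possible on each level, so a skeleton has constant size.

**Proposition 3.2.** *Let $F$ have a small number of nodes and a constant number $k$ of levels. Let $W=(W_1|\cdots|W_k)$ have constant size and satisfy $\{\delta:W\delta\le0\}=\{0\}$. Let the $b_\omega$ be structured, and let the $\kappa_v$ be integer vectors of constant dimension with small entries.*

*For every mixed-integer solution $y$ of the system $Wy_{[\omega]}\le b_\omega$, $\omega$ a leaf, there is a structured mixed-integer solution with the same moments*
$$\sum_{v\text{ on level }t}\kappa_vy_v^\top,\qquad t=1,\dots,k .$$

**Proof.** We use induction on $k$. For $k=1$, apply Proposition 2.2 with $\rho=1$.

Let $k\ge2$. Fixing the vectors at the roots leaves a forest with $k-1$ levels. Its matrix $(W_2|\cdots|W_k)$ again satisfies the hypothesis, and its right-hand sides are $b_\omega-W_1y_{\omega(1)}$.

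*Step 1: Each tree separately.* Within one tree, these right-hand sides are structured, because only one root vector is involved. Apply the induction hypothesis below the root of each tree, and again call the result $y$.

In each tree the slack vectors $s_\omega=b_\omega-Wy_{[\omega]}$ are now structured. The generators depend on the tree, but the constants do not.

Number the scales of these slacks in each tree, using Lemma 1.2. Label each leaf by the list of scale numbers of the entries of $s_\omega$. Choose a skeleton and a folding $\varphi$ for each tree. For one small $\rho$, common to all trees, we have

$$s_{\varphi(\omega)}/\rho\le s_\omega\qquad\text{for every leaf }\omega. \tag{6}$$

*Step 2: All roots together.* Partition the trees by the isomorphism class of their skeletons. There is a constant number of classes. Consider one class, and identify all its skeletons with one rooted tree $S$.

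The constraints at the leaves of $S$ have a matrix $B$ of constant size, which is the same for all trees of the class. Every node of $S$ lies on a path to a leaf, so $\{\delta:B\delta\le0\}=\{0\}$.

Apply Proposition 2.2 with the $\rho$ from (6) and one index $i$ per tree. The point $y_i$ is the restriction of $y$ to the skeleton, and $b_i$ lists the $b_\omega$ at its leaves. The weight vector $\kappa_i$ is the concatenation of the vectors
$$\bar\kappa_{i,u}=\sum_{v\text{ in tree }i,\ \varphi(v)=u}\kappa_v,\qquad u\in S .$$
It has constant dimension and small entries.

We obtain structured points $y_i+\delta_i$, where $\delta_i=(\delta_{i,u})_{u\in S}$. For a node $v$ in tree $i$, put
$$y''_v=y_v+\delta_{i,\varphi(v)}.$$
The integrality requirements still hold.

The folding maps the path of a leaf $\omega$ to the path of $\varphi(\omega)$. So the left-hand side at $\omega$ changes by the same vector as the one at $\varphi(\omega)$. By Proposition 2.2 this change is at most $s_{\varphi(\omega)}/\rho$. By (6), $y''$ is feasible.

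The change of the moment on level $t$ caused by this class is
$$\sum_{u\in S\text{ on level }t}\ \sum_i\bar\kappa_{i,u}\delta_{i,u}^\top .$$
Each inner sum is a block of the matrix $\sum_i\kappa_i\delta_i^\top=0$. Hence the moments are preserved.

After all classes are treated, the root vectors of $y''$ form one structured family.

*Step 3: The remaining levels together.* The right-hand sides $b_\omega-W_1y''_{\omega(1)}$ are now structured over the whole forest. Fix all roots, and apply the induction hypothesis once to the entire remaining forest. □

**Proof of Theorem 0.3.** Keep $x$ fixed. Choose a number $M$ that bounds the absolute values of the entries of $y$, and add the rows $-M\le y_{[\omega]}\le M$ to every scenario. The enlarged matrix $W$ satisfies the hypothesis of Proposition 3.2. By Lemma 1.1, the right-hand sides $b_\omega-T_\omega x$ and $M$ are structured.

Let $\kappa_v$ list the integer coefficients that represent the entries of $c_v$ and $D_v$ in the given grid. Then $c_v^\top y_v$ and $D_vy_v$ are linear functions of $\kappa_vy_v^\top$, and these functions depend only on the level of $v$.

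Proposition 3.2 therefore gives a structured $y'$ with property 1. In particular, the coupling rows remain satisfied. Lemma 1.1(2), applied to the integer entries of $y'$, gives property 2. All constants depend only on $d$. □

## 4 Solving the Optimization Problem with Building Blocks

The algorithm does not construct the building blocks by the procedure above. It treats them as a constant number of new variables.

Enlarge $R$ so that $R\ge2$ and $F$ has at most $R$ nodes. Take $\gamma$ from Theorem 0.3 and the $\kappa_v$ from its proof. The $\kappa_v$ can be found by enumerating the given grid.

Let $\mathcal K_t$ be the set of integer matrices with $\dim\mathbb X_t$ rows, $2\gamma$ columns, and entries of absolute value at most $R^\gamma$, whose rows for integer variables vanish in the last $\gamma$ columns. This set has size polynomial in $R$.

**Definition 4.1 (Assignment, Connection Vector).** An *assignment* $K$ chooses a matrix $K_v\in\mathcal K_t$ for every node $v$ on level $t$. Its *connection vector* is
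$$\chi(K)=\Big(\sum_{v\text{ on level }t}\kappa_v\otimes K_v\Big)_{t=1,\dots,k}.$$
The problem $(\mathrm P_K)$ arises from (P) by substituting $y_v=K_vg$. Its variables are $x\in\mathbb X_0$ and $g\in\mathbb Z^\gamma\times\mathbb R^\gamma$.

Connection vectors have constant dimension and polynomially bounded integer entries, so there are only polynomially many. Together with $g$, the vector $\chi(K)$ determines the moments of $y$, and hence $\sum c_v^\top y_v$ and $\sum D_vy_v$.

**Algorithm 4.2.**

*Input:* an instance as in Theorem 0.2 whose objective is bounded below on its feasible set.

*Output:* an optimal solution, or "infeasible".

1. For every leaf $\omega$ and every $(K_1,\dots,K_k)\in\mathcal K_1\times\dots\times\mathcal K_k$, form the entries of
$$T_\omega x+\sum_tW_tK_tg-b_\omega$$
as affine functions of $(x,g)$.
2. List all sign patterns that these functions take on real points $(x,g)$.
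3. For each sign pattern, call an assignment *allowed* if, at every leaf, the functions belonging to the matrices on its path are nonpositive. Find the connection vectors of all allowed assignments, and one allowed assignment for each of them.
4. Solve $(\mathrm P_K)$ for all assignments found. Return the best resulting solution of (P), or "infeasible" if there is none.

**Proposition 4.3.** *For fixed $d$, Algorithm 4.2 is correct and runs in time polynomial in $R$ and the encoding length.*

**Proof.** Every feasible solution of a problem $(\mathrm P_K)$ gives a feasible solution of (P) with the same value.

Conversely, let (P) be feasible. It has a rational optimal solution by Meyer's theorem [19]. By Theorem 0.3, it has an optimal solution of the form $(x^*,(K^*_vg^*)_v)$.

The assignment $K^*$ is allowed for the sign pattern of $(x^*,g^*)$. For this pattern, Step 3 finds an allowed $K$ with $\chi(K)=\chi(K^*)$. The point $(x^*,g^*)$ satisfies the scenario constraints of $(\mathrm P_K)$ because $K$ is allowed. It satisfies the coupling rows and has the optimal value because the connection vectors agree. This proves correctness.

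Step 1 produces polynomially many affine functions in a space of constant dimension. They have polynomially many sign patterns. These can be listed by adding one function at a time and testing each extension by linear programming.

Step 3 is a dynamic program from the leaves upward. For each node $v$ and each choice of matrices on the path from its root to $v$, store all possible contributions of the subtree at $v$ to $\chi$, with one witness each.

- At a leaf, this set consists of the leaf's own contribution if the path is allowed, and is empty otherwise.
- At an inner node, take for each child the union of its sets over all choices of that child's matrix. Form the Minkowski sum of these unions, one child at a time, and add the contribution of $v$.

The roots are combined in the same way. There are polynomially many table entries, and every intermediate set has polynomial size.

Each $(\mathrm P_K)$ has a constant number of variables and polynomial encoding length. Lenstra's algorithm for mixed-integer programs [17] solves it in polynomial time. □

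**Proof of Theorem 0.2.** Run Algorithm 4.2 with objective zero to decide feasibility. A feasible rational mixed-integer program is unbounded exactly when its linear relaxation is unbounded [19]. If the problem is feasible and bounded, run the algorithm with the given objective. □

## 5 Special Cases and Limits

### 5.1 Special Cases

Taking $k=1$ and writing equations and bounds as inequalities gives the following.

**Corollary 5.1 ($N$-fold and 4-Block Programs).** *Fix the dimensions of $C,D,T,W$ and the rank of the grid. Consider the integer or mixed-integer program*
$$\min\Big\{h^\top x+\sum_{i=1}^Nc_i^\top y_i:\ Cx+D\sum_iy_i=e,\ \ Tx+Wy_i=b_i,\ \ l_0\le x\le u_0,\ \ l_i\le y_i\le u_i\Big\}.$$
*If the entries of $b_i,c_i,l_i,u_i$, $i=1,\dots,N$, lie in a given grid of radius $R$, then the program can be solved in time polynomial in $R$ and the encoding length, for arbitrary rational $C,D,T,W$.*

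**Example.** Consider $N$ machines with speeds $s_i\in\{1,\dots,R\}$ and a fixed number of job types. The processing times $p$ and the multiplicities $e$ are given in binary. Minimizing the makespan means minimizing $x\in\mathbb R$ subject to $p^\top y_i\le s_ix$ and $\sum y_i=e$, with nonnegative integer vectors $y_i$. By Theorem 0.2 this takes time polynomial in $N$, $R$, and the encoding lengths of $p$ and $e$.

Nguyen and Pak [20] proved that short Presburger sentences with prefix $\exists\forall\exists$ are NP-hard to decide. If the universal quantifiers have polynomial range, any fixed number of alternations becomes tractable.

**Corollary 5.2.** *Fix the numbers of variables and inequalities. Let $\Phi$ be a Boolean combination of linear inequalities with integer coefficients. Over the integers, the sentence*
$$\exists x\ \forall j_1\in\{1,\dots,R\}\ \exists y_1\ \cdots\ \forall j_k\in\{1,\dots,R\}\ \exists y_k:\ \Phi$$
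*can be decided in time polynomial in $R$ and its encoding length.*

**Proof.** Expand the universal quantifiers into a forest with $R^k$ leaves. Write $\Phi$ as a disjunction of systems of weak inequalities.

If the sentence is true, choose a true system at each leaf. The resulting integer program has a solution bounded by a computable number of polynomial encoding length, independent of the choice [5, Section 4.8].

We can therefore express the disjunction by a constant number of binary variables at each leaf and one large coefficient. All leaves have the same matrix, and the right-hand sides are affine functions of $(j_1,\dots,j_k)$. Theorem 0.2 applies. □

### 5.2 Limits

*The grid hypothesis cannot be dropped unless P = NP.* With unrestricted $D_v$, problem (P) contains subset sum. With unrestricted $b_\omega$, feasibility is NP-hard for $k=1$ and constant format, by [4, Theorem 1].

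*The recourse matrix cannot be allowed to vary over the grid unless P = NP.* The condition $x\not\equiv a\pmod m$ is the scenario
$$a+1\le x-my\le a+m-1,\qquad y\in\mathbb Z .$$
Following Stockmeyer and Meyer [22], assign the first primes to the variables of a 3-SAT formula. For each prime, forbid all residues except $0$ and $1$. For each clause, forbid its falsifying residue modulo the product of its three primes. All numbers are polynomially bounded, and the program is feasible exactly when the formula is satisfiable.

*The degree of the polynomial must grow with $d$ unless FPT = W[1].* To find a clique of size $r$ in a graph on $\{1,\dots,n\}$, take $x\in\{1,\dots,n\}^r$. For all $a<b$ and all equal or nonadjacent vertices $i,j$, add a scenario with $y\in\{0,1\}^4$, $\sum y_\ell\ge1$, and
$$i+1-n(1-y_1)\le x_a\le i-1+n(1-y_2),$$
$$j+1-n(1-y_3)\le x_b\le j-1+n(1-y_4).$$
This scenario excludes exactly the case $(x_a,x_b)=(i,j)$. The format is $O(r)$, and the data lie in a grid of rank one and radius $O(n)$.

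## 6 Some Open Problems

The constant $\gamma$ from our proof is enormous, because Definition 3.1 iterates power sets and the induction is applied twice on each level. We make no claim of practical efficiency.

**Problem 6.1.** How fast must $\gamma$ grow with $d$ in Theorem 0.3? Is it polynomial in $d$ for $k=1$?

**Problem 6.2.** Does Corollary 5.1 remain true if each of the polynomially many different blocks comes with a multiplicity in binary? For a constant number of different blocks and no first stage, feasibility is covered by [11].

**Problem 6.3.** Is there an analogue of Theorem 0.3 for tree-fold programs, where every subtree has coupling rows of its own?

## Conclusions

The building blocks of test sets are independent of the number of scenarios, but their number grows with the matrix entries. For fixed format and scenario data on a grid of fixed rank, the number of building blocks of a suitable solution depends on neither. Consequently, multi-stage stochastic mixed-integer programs with fixed recourse and a fixed number of coupling rows reduce to programs in fixed dimension, in time polynomial in the grid radius and the encoding length.
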